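# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL HALPERN-TYPE ALGORITHM UNDER A CORRECTED INERTIAL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of J. Tiammee and S. Tiammee for minimization and split null point problems in Hilbert spaces, with one correction to its statement. Their proof uses that the inertial displacement is $o(\alpha_n)$, where $\alpha_n$ is the anchoring weight. This does not follow from their printed hypotheses, and two examples show that the printed statement is false. With that condition added, and no other, we prove the full conclusion. The proof recognizes a quadratic penalty function in the Halpern step. It needs no preliminary boundedness estimate, no division into cases and no variational inequality for the projection.

2020 *Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65K10.

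*Key words and phrases.* Halpern iteration, split null point problem, convex minimization, penalty function, strong convergence.

## 1. Introduction

In what follows, $\mathcal H$, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $I$ is the identity, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

The first problem of interest is to minimize a proper, convex, lower semicontinuous function $g:\mathcal H_1\to(-\infty,\infty]$. The classical method for it is the *proximal point algorithm* [11, 13], whose inertial version is due to Alvarez and Attouch [1]. The second is the *split null point problem*: for maximal monotone operators $B_1$ on $\mathcal H_1$ and $B_2$ on $\mathcal H_2$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, find $x$ with

$$0\in B_1x\quad\text{and}\quad 0\in B_2(Ax).$$

Byrne, Censor, Gibali and Reich [6] obtained a strongly convergent method for it by means of Halpern's anchoring step [8].

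In 2025, J. Tiammee and S. Tiammee [16] combined these methods into Algorithm 1 below. It has an anchor $u$, anchoring weights $\alpha_n$, and inertial displacements $\theta_n(x_n-x_{n-1})$ of length at most $\tau_n$. Their main result [16, Theorem 3.2] asserts that $x_n\to p:=P_\Theta u$, where $\Theta\ne\emptyset$ is the set of common solutions. Its hypotheses are conditions (C1)–(C3) of Section 3 and $\tau_n\to0$.

**As printed, that statement is false.** Immediately after inequality (3.8) of [16], the argument uses

$$\varepsilon_n:=\frac{\theta_n\|x_n-x_{n-1}\|}{\alpha_n}\longrightarrow0 \tag{1.1}$$

as a consequence of the definition of $\theta_n$. The definition gives only $\varepsilon_n\le\tau_n/\alpha_n$. Section 4 shows that the conclusion can fail under the printed hypotheses, even when all $\theta_n$ lie in $(0,1)$. We therefore prove the theorem with (1.1) as a hypothesis, which holds in particular if $\tau_n/\alpha_n\to0$. More precisely, assuming only $\Theta\neq\emptyset$ and (C1)–(C3), we prove

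$$\limsup_{n\to\infty}\|x_n-p\|\le2\limsup_{n\to\infty}\varepsilon_n .$$

The usual proofs of such theorems have three stages. One shows that $\{x_n\}$ is bounded. One then controls $\langle u-p,x_{n+1}-p\rangle$ along suitable subsequences, using the variational inequality of the projection. Finally, one deals with the possible non-monotonicity of $\|x_n-p\|$. In [16] the last stage is a division into two cases, based on lemmas of Maingé [10] and Xu [17].

Shorter presentations move the last stage into a lemma on real sequences, such as those of Saejung and Yotkaew [14] and He and Yang [9]. Tan, Zhou and Li [15] treat an inertial Halpern scheme under (1.1) in this way. A recent lemma of the same kind, proved by a crossing argument, is [4, Lemma 3.1]. Without inertia, one may also appeal to the general theorem of Aoyama, Kimura and Kohsaka [3] (see [2, Theorem 5.3]), which contains all three stages.

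The closest earlier device known to us avoids the cases by keeping the residual, divided by $\alpha_n$, in the remainder term of Xu's recursion. We recall it from the literature on split feasibility and split fixed point problems, though we cannot identify its first occurrence, and we borrow it here. The versions we know still go through the first two stages.

Our proof removes those two stages as well. We expand the Halpern step exactly and keep its negative term. The inner product is then replaced by

$$\|u-u_n\|^2+\frac{D_n}{\alpha_n},$$

where $u_n$ is the point averaged with $u$ and $D_n$ is a sum of squared residuals. This is a penalized form of the squared distance from $u$ to $\Theta$, and only a lower bound for it is needed. Along any subsequence violating that bound, $u_n$ is automatically bounded and $D_n\to0$, so one weak limit gives a contradiction. That short argument is the classical one for penalty methods [7]. Distances to the anchor are compared in a similar way for hybrid projection methods [12]. Our contribution is to observe that this argument can replace all three stages above.

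Section 2 fixes the background, Section 3 contains the proof, and Section 4 gives the counterexamples.

## 2. Preliminaries

For a nonempty closed convex set $C\subset\mathcal H$, the point of $C$ nearest to $x$ is written $P_Cx$. We use that bounded sequences have weakly convergent subsequences, that the norm is weakly lower semicontinuous, and that bounded linear operators preserve weak convergence. Expanding inner products gives, for $x,y\in\mathcal H$ and $\alpha\in\mathbb R$,

$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{2.1}$$

An operator $B:\mathcal H\to2^{\mathcal H}$ with graph $G(B)$ is *maximal monotone* when

$$z\in Bx\iff\langle x-y,z-w\rangle\ge0\ \text{ for all }(y,w)\in G(B). \tag{2.2}$$

Taking $z=0$ shows that $B^{-1}0$ is closed and convex. Two textbook facts [5] underlie the definition of the algorithm.

- (Minty) If $B$ is maximal monotone and $\lambda>0$, the resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ is single-valued and defined on all of $\mathcal H$.
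- (Moreau) If $g$ is proper, convex and lower semicontinuous, then $\partial g$ is maximal monotone, $(\partial g)^{-1}0=\operatorname{argmin}g$, and for $\eta>0$ the point $J^{\partial g}_\eta x$ is the unique minimizer of $g+\frac1{2\eta}\|\cdot-x\|^2$.

The following properties are also standard. We include their proofs.

**Lemma 2.1.** *Let $B$ be maximal monotone on $\mathcal H$.*

(1) *If $0\in Bq$, $\lambda>0$ and $r=x-J^B_\lambda x$, then*
$$\langle r,x-q\rangle\ge\|r\|^2\quad\text{and}\quad\|J_\lambda^Bx-q\|^2\le\|x-q\|^2-\|r\|^2.$$

(2) *If $\liminf_n\lambda_n>0$, $r_n:=v_n-J^B_{\lambda_n}v_n\to0$ and $J^B_{\lambda_n}v_n\rightharpoonup q$, then $0\in Bq$.*

*Proof.* (1) Since $r/\lambda\in B(x-r)$, monotonicity gives $\langle r,x-r-q\rangle\ge0$. This is the first inequality, and the second follows by expanding $\|(x-q)-r\|^2$.

(2) For $(y,w)\in G(B)$ we have $\langle J^B_{\lambda_n}v_n-y,\ r_n/\lambda_n-w\rangle\ge0$. The first factor converges weakly and the second strongly, so $\langle q-y,-w\rangle\ge0$. Now apply (2.2). □

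## 3. Main results

The setting is that of [16]:

- $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear, with adjoint $A^*$;
- $B_1$ and $B_2$ are maximal monotone on $\mathcal H_1$ and $\mathcal H_2$;
- $g:\mathcal H_1\to(-\infty,\infty]$ is proper, convex and lower semicontinuous;
- $\Theta:=\operatorname{argmin}g\cap B_1^{-1}0\cap A^{-1}(B_2^{-1}0)$, which is closed and convex;
- $\{\alpha_n\}\subset(0,1)$, and $\{\eta_n\},\{\lambda_n\},\{\tau_n\},\{\mu_n\}$ are positive sequences.

**Algorithm 1** ([16]). Choose $u,x_0,x_1\in\mathcal H_1$. For $n\ge1$, put $\theta_n=\min\{\mu_n,\tau_n/\|x_n-x_{n-1}\|\}$, read as $\mu_n$ when $x_n=x_{n-1}$, and compute

$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\[2pt]
z_n=\operatorname*{argmin}_{v\in\mathcal H_1}\left[g(v)+\frac1{2\eta_n}\|v-y_n\|^2\right]=J^{\partial g}_{\eta_n}y_n,\\[2pt]
u_n=J^{B_1}_{\lambda_n}\big(z_n+\gamma A^*(J^{B_2}_{\lambda_n}-I)Az_n\big),\\[2pt]
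x_{n+1}=\alpha_nu+(1-\alpha_n)u_n.
\end{cases}$$

The conditions of [16, Theorem 3.2], apart from $\tau_n\to0$, are:

- **(C1)** $\gamma>0$ and $\gamma\|A\|^2<2$;
- **(C2)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C3)** $\liminf_n\lambda_n>0$ and $\inf_n\eta_n>0$.

Write $w_n=z_n+\gamma A^*(J^{B_2}_{\lambda_n}-I)Az_n$. The residuals of the three resolvents are

$$a_n=y_n-z_n,\qquad b_n=Az_n-J^{B_2}_{\lambda_n}Az_n,\qquad c_n=w_n-u_n,$$

so that $w_n=z_n-\gamma A^*b_n$. With $\kappa=\gamma(2-\gamma\|A\|^2)$, which is positive by (C1), set

$$D_n=\|a_n\|^2+\kappa\|b_n\|^2+\|c_n\|^2,\qquad \Phi_n=\|u-u_n\|^2+\frac{D_n}{\alpha_n}.$$

**Lemma 3.1.** *Assume $\Theta\ne\emptyset$ and* (C1)–(C3), *and let $p=P_\Theta u$. Then $\liminf_n\Phi_n\ge\|u-p\|^2$.*

*Proof.* Otherwise there is a number $\rho$ with $\Phi_n\le\rho<\|u-p\|^2$ along a subsequence, to which we restrict attention. Then $D_n\le\rho\alpha_n\to0$, so $a_n,b_n,c_n\to0$. Also $\|u-u_n\|^2\le\rho$, so we may assume that $u_n\rightharpoonup q$ with $\|u-q\|^2\le\rho$. Consequently

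$$z_n=u_n+c_n+\gamma A^*b_n\rightharpoonup q,\qquad J^{B_2}_{\lambda_n}Az_n=Az_n-b_n\rightharpoonup Aq.$$

Lemma 2.1(2), applied to $\partial g$ at $y_n$, to $B_2$ at $Az_n$ and to $B_1$ at $w_n$, gives $q\in\Theta$. But $q$ is strictly closer to $u$ than $p$ is, a contradiction. □

**Theorem 3.2.** *Assume $\Theta\ne\emptyset$ and* (C1)–(C3). *Let $\{x_n\}$ be generated by Algorithm 1, and put $\varepsilon_n=\theta_n\|x_n-x_{n-1}\|/\alpha_n$. Then*

$$\limsup_{n\to\infty}\|x_n-P_\Theta u\|\le2\limsup_{n\to\infty}\varepsilon_n. \tag{3.1}$$

*In particular, $\{x_n\}$ converges strongly to $P_\Theta u$ if $\varepsilon_n\to0$, and hence if $\tau_n/\alpha_n\to0$.*

*Proof.* Let $p=P_\Theta u$ and $s_n=\|x_n-p\|^2$. Three applications of Lemma 2.1(1) give

$$\begin{aligned}
\|z_n-p\|^2&\le\|y_n-p\|^2-\|a_n\|^2,\\
\|w_n-p\|^2&=\|z_n-p\|^2-2\gamma\langle b_n,Az_n-Ap\rangle+\gamma^2\|A^*b_n\|^2\le\|z_n-p\|^2-\kappa\|b_n\|^2,\\
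\|u_n-p\|^2&\le\|w_n-p\|^2-\|c_n\|^2.
\end{aligned}$$

Thus $\|u_n-p\|^2\le\|y_n-p\|^2-D_n$, and (2.1) yields

$$\begin{aligned}
s_{n+1}&=\alpha_n\|u-p\|^2+(1-\alpha_n)\|u_n-p\|^2-\alpha_n(1-\alpha_n)\|u-u_n\|^2\\
&\le(1-\alpha_n)\|y_n-p\|^2+\alpha_n\big[\|u-p\|^2-(1-\alpha_n)\Phi_n\big].
\end{aligned} \tag{3.2}$$

Since $\|y_n-x_n\|=\alpha_n\varepsilon_n$ and $\sqrt{1-\alpha_n}\le1-\alpha_n/2$, convexity of the square gives

$$(1-\alpha_n)\|y_n-p\|^2\le\Big[\Big(1-\frac{\alpha_n}2\Big)\|x_n-p\|+\frac{\alpha_n}2\cdot2\varepsilon_n\Big]^2\le\Big(1-\frac{\alpha_n}2\Big)s_n+\frac{\alpha_n}2\cdot4\varepsilon_n^2. \tag{3.3}$$

We may assume that $\limsup_n\varepsilon_n<\infty$. Fix $K>4\limsup_n\varepsilon_n^2$. By Lemma 3.1 and $\alpha_n\to0$, the bracket in (3.2) has upper limit at most $0$. Hence (3.2) and (3.3) provide an $N$ such that

$$s_{n+1}-K\le\Big(1-\frac{\alpha_n}2\Big)(s_n-K)\qquad(n\ge N).$$

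Therefore $s_{n+1}-K\le(s_N-K)\prod_{k=N}^n(1-\alpha_k/2)$, and the product tends to $0$ because $\sum_k\alpha_k=\infty$. So $\limsup_ns_n\le K$, which proves (3.1). The last assertion follows from $\varepsilon_n\le\tau_n/\alpha_n$. □

The three special cases considered in [16] follow, with the same correction.

**Corollary 3.3.** *Assume* (C1)–(C3) *and* (1.1). *In each case below, if $S\neq\emptyset$, the sequence generated by Algorithm 1 converges strongly to $P_Su$.*

(1) *Minimization: $B_1=0$ and $B_2=0$, so that $u_n=z_n$, and $S=\operatorname{argmin}g$.*

(2) *Split null points: $g=0$, so that $z_n=y_n$, and $S=B_1^{-1}0\cap A^{-1}(B_2^{-1}0)$.*

(3) *Minimization with split feasibility: $B_1$ and $B_2$ are the subdifferentials of the indicator functions of nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, so that their resolvents are $P_C$ and $P_Q$, and $S=\operatorname{argmin}g\cap C\cap A^{-1}(Q)$.*

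*Proof.* In each case $\Theta=S$. □

## 4. Two counterexamples

Both examples satisfy all the printed hypotheses of [16, Theorem 3.2] and violate its conclusion. In both, we take $\mathcal H_1=\mathcal H_2$ and

$$A=I,\quad g=0,\quad B_1=B_2=0,\quad\gamma=\lambda_n=\eta_n=1,\quad u=0.$$

Then $\Theta=\mathcal H_1$, $P_\Theta u=0$, and the algorithm reduces to $x_{n+1}=(1-\alpha_n)y_n$.

**Example 4.1.** Let $\mathcal H_1=\mathbb R$ and $c>0$, and choose

$$\alpha_n=\frac1{n+2},\qquad\tau_n=\frac c{n+1},\qquad\mu_n=n,\qquad x_0=0,\qquad x_1=\frac c2.$$

Then $x_n=cn/(n+1)$ for all $n$. Indeed, if this holds at $n-1$ and $n$, then $x_n-x_{n-1}=c/(n(n+1))$. Hence $\theta_n=n$, $y_n=c$ and $x_{n+1}=c(n+1)/(n+2)$.

Thus $\tau_n\to0$, but $x_n\to c\ne P_\Theta u$. Here $\varepsilon_n=\tau_n/\alpha_n\to c$. So the limit $0$ in (1.1) cannot be replaced by any positive number, and (3.1) is sharp up to the factor $2$.

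The failure persists if the inertial coefficients are required to lie in $(0,1)$.

**Example 4.2.** Let $\mathcal H_1=\mathbb R^2$, $x_0=(1,0)$, $x_1=(0,1)$ and $\mu_n=1-2^{-n}$. Define recursively

$$\tau_n=\|x_n-x_{n-1}\|,\quad y_n=x_n+\mu_n(x_n-x_{n-1}),\quad\alpha_n=1-\frac1{\|y_n\|},\quad x_{n+1}=\frac{y_n}{\|y_n\|}.$$

Every $x_n$ is a unit vector. With $\Delta_n=\det(x_{n-1},x_n)$, we have $\Delta_1=1$ and

$$\|y_n\|^2=1+\mu_n(1+\mu_n)\tau_n^2,\qquad\Delta_{n+1}=(1-\alpha_n)\mu_n\Delta_n. \tag{4.1}$$

By induction, $\Delta_n>0$, $\tau_n>0$ and $\alpha_n\in(0,1)$. So $\{x_n\}$ is the output of Algorithm 1 for these parameters, with $\theta_n=\mu_n$. Since $x_0\perp x_1$ and $\langle x_n,y_n\rangle\ge1$, consecutive iterates make an angle of at most $\pi/2$. Hence $\Delta_n\le\tau_n\le\sqrt2\,\Delta_n$.

Suppose that $\sum_n\alpha_n<\infty$. As $\prod_n\mu_n>0$, the second identity in (4.1) gives $\inf_n\tau_n\ge\inf_n\Delta_n>0$. The first identity then gives $\inf_n\alpha_n>0$, which is absurd. Therefore $\sum_n\alpha_n=\infty$. It follows in turn that $\Delta_n\to0$, $\tau_n\to0$ and $\alpha_n\to0$. All the printed hypotheses hold, yet $\|x_n-P_\Theta u\|=1$ for every $n$.

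## 5. Conclusion

The main theorem of [16] fails when the inertia is controlled only by $\tau_n\to0$. It holds, with all other hypotheses unchanged, under the condition (1.1) that the original argument uses. In that form it follows from the identity (2.1), one weak compactness argument for a penalty function, and one linear recursion. Boundedness of the iterates is a consequence of the proof and does not have to be established first.
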